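\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Optimality Conditions for Auto-Encoder Signal Recovery:\\ When Incoherent Weights Are Best and When They Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-encoder with tied weights can recover a sparse non-negative signal $\h\in\R^m$ from data $\x=\W^T\h\in\R^n$ in one forward pass. The known guarantees are sufficient conditions, and they point to highly incoherent weights as the best choice. We determine the optimum over \emph{all} weight matrices and biases. For binary signals with $k=m^{\theta}$ active units on average, $0<\theta<1$, the expected number of wrongly recovered units has a sharp threshold at
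\[
n=\min\{2(1+\sqrt\theta)^2,\ 6.1765\ldots\}\;k\ln m .
\]
Highly incoherent weights are optimal exactly when $\theta\le0.5735\ldots$. Beyond this value, sparse non-negative weights are strictly better. For continuous signals and ReLU we obtain the sharp threshold when $\theta\le0.5735\ldots$, and the threshold within a factor $1.3$ otherwise. For both kinds of signal we also find the optimal exponent of the failure probability well above the threshold, and show that untying the weights does not improve it.
\end{abstract}

\section{Introduction}

Sparse coding and compressed sensing recover a hidden signal by solving an optimization problem for each data sample. An auto-encoder (AE) attempts the same task with one affine map and one activation function. \citet{arpit} studied when this succeeds. They bounded the recovery probability for binary signals with Sigmoid and for continuous signals with ReLU. From the form of these bounds they concluded that the weight matrix should have highly incoherent rows of unit length. Later work strengthened the bounds for such matrices \citep{ivanitskiy,vompa}.

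Weights that optimize a sufficient condition need not be optimal, however. Optimality requires a converse that covers every weight matrix, whatever its row lengths and correlations. In this paper we prove such a converse with the exact leading constant. It confirms the conclusion of \citet{arpit} for very sparse signals and overturns it for less sparse ones. For binary signals it also locates the point where the optimal weights change form.

\section{Sparse Signal Recovery Perspective}

Let $\W\in\R^{m\times n}$ have rows $\W_i$, and put $a_{ij}=\W_i^T\W_j$. On data $\x=\W^T\h$, the encoder $\hat\h=s_e(\W\x+\bb)$ outputs
\begin{equation}\label{eq:Z}
\hat h_i=s_e(a_{ii}h_i+Z_i+b_i),\qquad Z_i=\sum_{j\ne i}a_{ij}h_j .
\end{equation}
Recovery is therefore decided by the interference $Z_i$.

\citet{arpit} bound $\Pr(|\hat h_i-h_i|\ge\delta)$ and sum over $i$. Their argument thus controls the expected number of units that miss the tolerance $\delta$, and through it the probability that $\frac1m\|\hat\h-\h\|_1>\delta$. For unit rows and signals in $[0,1]$, the form of the bound used in their analysis is $2\sum_i\exp(-2\delta^2/\sum_{j\ne i}a_{ij}^2)$. By the bound of \citet{welch}, some row has $\sum_{j\ne i}a_{ij}^2\ge m/n-1$. So this expression gives no information once $m/n$ is large.

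Bernstein's inequality removes that restriction. For binary signals with $k$ active units on average, \citet{ivanitskiy} show that unit norm tight frames of low coherence fail with probability at most $\varepsilon$ when $n\ge(8+o(1))k\ln(2m/\varepsilon)$.

We ask for the smallest $n$ that \emph{any} weights allow. The Welch bound does not answer this, because it constrains only the variance of $Z_i$. Errors are large deviations, and among variables of equal variance a skewed one can fit in a shorter window than a Gaussian one. Moreover, different units may have different skews and different row lengths.

\section{Data Generation Process}

Data are generated as $\x=\W^T\h$. A fixed decoding bias can be absorbed into $\bb$, so we omit it. We use the Bounded Independent Non-negative Sparse (BINS) signals of \citet{arpit}, with identically distributed units and amplitudes scaled to be at most $1$.

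\begin{assumption}[BINS]\label{as:bins}
The $h_j$ are independent. Each is $0$ with probability $1-p$, and otherwise is distributed as a fixed random variable $H\in(0,1]$. We write $k=pm$, and consider two cases.
\begin{itemize}
\item Binary: $H=1$, $s_e$ is the Sigmoid, and $\delta=1/2$.
\item Continuous: $s_e$ is the ReLU, and $\delta>0$ is fixed with $\Pr(2\delta\le H\le2\delta+\eta)>0$ for all $\eta>0$.
\end{itemize}
\end{assumption}

In the binary case, $\delta=1/2$ amounts to rounding the output. In the continuous case, every $\delta<1/2$ is allowed when $H$ has a positive density on $(0,1]$.

Inactive units far outnumber active ones, so the two groups need different error rates. We denote these by $e^{-\alpha}$ and $e^{-\beta}$. The main example is $\alpha\approx\ln m$ and $\beta\approx\ln k$.

\begin{assumption}[Scaling]\label{as:scale}
As $m\to\infty$, we have $\alpha\to\infty$, $\beta/\alpha\to\theta\in(0,1]$, $p\alpha^2\to0$ and $\alpha/k\to0$.
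\end{assumption}

\section{Signal Recovery Analysis}

\begin{definition}
Unit $i$ is \textbf{wrong} if $|\hat h_i-h_i|\ge\delta$. The error rates of $(\W,\bb)$ are
\[
\mathcal E_0=\frac1m\sum_i\Pr(i\text{ is wrong}\mid h_i=0),\qquad
\mathcal E_1=\frac1m\sum_i\Pr(i\text{ is wrong}\mid h_i>0).
\]
The \textbf{optimal dimension} $n^*$ is the least $n$ for which some $\W\in\R^{m\times n}$ and $\bb\in\R^m$ achieve $\mathcal E_0\le e^{-\alpha}$ and $\mathcal E_1\le e^{-\beta}$.
\end{definition}

Our results involve the constants
\[
c_*=\min_{z>0}\frac{e^z-1}{z^2}=1.544138\ldots,\qquad
\theta_*=(\sqrt{2c_*}-1)^2=0.573578\ldots,
\]
where the minimum is attained at the positive root $z_*=1.593624\ldots$ of $z=2(1-e^{-z})$. Put
\[
C(\theta)=\min\{2(1+\sqrt\theta)^2,\ 4c_*\}.
\]
The two branches meet at $\theta_*$. Assumption \ref{as:bins} is in force throughout, and all proofs are in the appendix.

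\subsection{Binary Sparse Signal Analysis}

\begin{theorem}[Optimal Binary Signal Recovery]\label{th:bin}
For binary signals, under Assumption \ref{as:scale},
\[
n^*=(C(\theta)+o(1))\,k\alpha .
\]
\end{theorem}

\begin{corollary}[Sharp Threshold]\label{cor}
Let the signal be binary with $k=m^{\theta+o(1)}$, $0<\theta<1$, and fix $\varepsilon\in(0,1)$.

\textbf{If} $n\ge(1+\varepsilon)C(\theta)k\ln m$, \textbf{then} for some $(\W,\bb)$ the expected number of wrong units tends to $0$. In particular, rounding $\hat\h$ returns $\h$ with probability tending to $1$.

\textbf{If} $n\le(1-\varepsilon)C(\theta)k\ln m$, \textbf{then} for large $m$ and every $(\W,\bb)$ the expected number of wrong units is at least $k^{\varepsilon/2}/2$.
\end{corollary}

To interpret the two branches, we record what incoherence achieves. Call $\W$ \emph{highly incoherent} if its rows have unit length and $\max_{i\ne j}|a_{ij}|=o(1/\alpha)$.

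\begin{proposition}[Incoherent Weights]\label{prop}
Let the signal be binary or continuous, let Assumption \ref{as:scale} hold, and put $n_0=(1+\sqrt\theta)^2\,\E[H^2]\,k\alpha/(2\delta^2)$. A highly incoherent $\W$ can meet the two error rates only if $n\ge(1-o(1))n_0$.

Conversely, suppose that it satisfies $\max_i\sum_{j\ne i}a_{ij}^2\le(1+o(1))m/n$, as tight frames do, and that $n\ge(1+\varepsilon)n_0$ for a fixed $\varepsilon>0$. Then for large $m$ it meets the two rates with
\[
b_i=-\E[Z_i]-\delta\,\frac{1-\sqrt\theta}{1+\sqrt\theta}
\]
for ReLU, and with this value minus $1/2$ for Sigmoid.
\end{proposition}

\textbf{Analysis}: For binary signals, $n_0=2(1+\sqrt\theta)^2k\alpha$ is the first branch of $C(\theta)k\alpha$. The second branch comes from a different kind of matrix. Split the $n$ coordinates into $w\approx1.255\,\alpha$ blocks of size about $4.92\,k$, and give each row a single entry $1/\sqrt w$ in each block. Most pairs of rows are then orthogonal, and the rest have inner product at least $1/w$. The interference is approximately a scaled Poisson variable. Its upper tail is heavier than a Gaussian tail, but it is never negative, so the threshold can be placed where no active unit is missed. This pays off when misses have to be rare, that is, when $\theta$ is large. Table \ref{tab} compares the constants.

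\begin{table}[h]
\centering
\caption{Leading constant in $n/(k\alpha)$ for binary signals.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\theta$ & 0.1 & 0.25 & 0.5 & 0.75 & 1\\
\midrule
Sufficient condition of \citet{ivanitskiy} & 8 & 8 & 8 & 8 & 8\\
Best highly incoherent weights & 3.46 & 4.50 & 5.83 & 6.96 & 8\\
Best over all weights (Theorem \ref{th:bin}) & 3.46 & 4.50 & 5.83 & 6.18 & 6.18\\
\bottomrule
\end{tabular}
\end{table}

The Average Percentage Recovery Error used in the experiments of \citet{arpit} gives equal weight to the two error rates. It corresponds to $\theta=1$ regardless of the size of $k$.

\begin{framed}
For binary signals, highly incoherent weights are optimal if and only if $\theta\le\theta_*$. For $\theta>\theta_*$, sparse non-negative weights are optimal and need a smaller dimension than every highly incoherent matrix. Rows of unequal length never improve the leading constant.
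\end{framed}

\subsection{Continuous Sparse Signal Recovery}

For $\lambda,\mu>0$ define
\begin{equation}\label{eq:F}
F_{\lambda,\mu}(y)=\frac{e^{\lambda y}-1}{\lambda}+\frac{e^{-\mu y}-1}{\mu},\qquad
C_H(\theta)=4\inf_{\lambda,\mu>0}\Big(\frac1\lambda+\frac\theta\mu\Big)\E F_{\lambda,\mu}(H).
\end{equation}

\begin{theorem}[Optimal Continuous Signal Recovery]\label{th:cont}
For continuous signals, under Assumption \ref{as:scale},
\begin{equation}\label{eq:main}
C(\theta)\,\E[H^2]-o(1)\ \le\ \frac{4\delta^2n^*}{k\alpha}\ \le\ C_H(\theta)+o(1).
\end{equation}
Moreover $C_H(\theta)\le2(1+\sqrt\theta)^2\E[H^2]$. Hence, \textbf{if} $\theta\le\theta_*$, \textbf{then}
\[
n^*=(1+o(1))\,\frac{(1+\sqrt\theta)^2\,\E[H^2]}{2\delta^2}\,k\alpha .
\]
\end{theorem}

\textbf{Analysis}: For $\theta\le\theta_*$, the amplitude distribution matters only through its second moment. Corollary \ref{cor} carries over, with threshold $(1+\sqrt\theta)^2\E[H^2]k\ln m/(2\delta^2)$ and with $\|\hat\h-\h\|_\infty<\delta$ in place of exact recovery. For $\theta=1$, the proof of Theorem \ref{th:prob} shows that the upper bound in \eqref{eq:main} is sharp. For $\theta_*<\theta<1$ we do not determine the constant. There the two bounds differ by a factor of at most $2/c_*<1.3$.

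\begin{framed}
For continuous signals with $\theta\le\theta_*$, no weights improve on the leading constant attained by highly incoherent tight frames with the bias of Proposition \ref{prop}.
\end{framed}

\subsection{Probability of Recovery}

The converses above concern expected numbers of errors. Errors of different units can be correlated, so near the threshold these converses do not determine the probability that at least one unit is wrong. Well above the threshold, we can determine that probability on the exponential scale.

\begin{theorem}[Optimal Failure Exponent]\label{th:prob}
Let the signal be binary or continuous. Suppose that $\ln m=o(n/k)$ and $n/k=o(\min\{k,p^{-1/2}\})$. Then
\[
\inf_{\W,\bb}\ \Pr\big(\|\hat\h-\h\|_\infty\ge\delta\big)=\exp\Big(-(1+o(1))\frac{4\delta^2\,n}{C_H(1)\,k}\Big).
\]
The same holds if the infimum includes untied encoders $s_e(\mathbf U\x+\bb)$ with $\mathbf U\in\R^{m\times n}$.
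\end{theorem}

\textbf{Analysis}: For binary signals the exponent is $n/(4c_*k)$. By Proposition \ref{prop}, highly incoherent matrices cannot exceed $n/(8k)$, which is the exponent of \citet{ivanitskiy}. The optimum is about $29.5\%$ larger.

\subsection{Connections with existing work}

\textbf{Auto-Encoders and Superposition}: Following \citet{arpit}, recovery by the encoder under incoherence assumptions was studied by \citet{rangamani} and \citet{nguyen}. The closest recent guarantees are those of \citet{ivanitskiy}, quoted above, and of \citet{vompa}. In the noiseless case the latter gives accuracy $\delta$ with probability $1-\varepsilon$ for random unit rows when $n>2k\ln(2m/\varepsilon)/\delta^2$. Both are sufficient conditions for particular classes of weights. \citet{cowsik} combine a Welch bound with a Gaussian model of the interference to study the squared loss. \citet{li} compute dimension thresholds for reading Boolean gates from a superposed code, and show that they depend on the error criterion.

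\textbf{Thresholding}: \citet{fletcher} obtain the constant $8$ for correlation decoding with Gaussian matrices. The factor $(1+\sqrt\theta)^2$ is familiar from variable selection in Gaussian noise \citep{genovese}, so the value in Proposition \ref{prop} is the expected one. Our contribution on this branch is that no other weights do better.

\textbf{Sparse Codes}: The sparse matrix above has the layout of a Bloom filter or Count-Min sketch \citep{bloom,cormode}. Such codes are also used in hyperdimensional computing \citep{thomas,clarkson}, and Poisson interference is classical in sparsely coded associative memory \citep{nadal}. We claim no novelty for the construction or for its Chernoff analysis. To our knowledge, its optimality and the transition at $\theta_*$ are new.

\textbf{Lower Bounds}: \citet{garg} use a rank bound of \citet{alon} to show that recovering \emph{every} $k$-sparse signal needs dimension nearly quadratic in $k$. Our untied converse shares with theirs the idea of passing to principal submatrices. Our tied converse uses three standard tools: Cram\'er's change of measure \citep{dembo}, the Welch bound, and positivity of entrywise powers of a Gram matrix, as in the theory of spherical codes \citep{delsarte}. The new ingredient is Lemma \ref{lem:pair}, an inequality for pairs of units that combines these tools without loss in the constant.

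\section{Conclusion}

We have optimized auto-encoder signal recovery over all weights and biases. 1) For binary signals the optimal dimension is asymptotically $C(\theta)k\alpha$, and the optimal weights change from highly incoherent to sparse and non-negative at $\theta_*$. 2) For continuous signals, highly incoherent weights are optimal up to $\theta_*$. 3) The optimal failure exponent is attained with tied weights. These results are asymptotic and assume noiseless data. Two questions remain open: the constant for continuous signals when $\theta_*<\theta<1$, and whether the threshold of Corollary \ref{cor} is also necessary for exact recovery with probability tending to one.

\begin{thebibliography}{99}
\small
\bibitem[Alon(2003)]{alon} N. Alon. Problems and results in extremal combinatorics I. \emph{Discrete Mathematics}, 273, 2003.
\bibitem[Arpit et~al.(2016)]{arpit} D. Arpit, Y. Zhou, H. Q. Ngo, N. Napp, and V. Govindaraju. On optimality conditions for auto-encoder signal recovery. arXiv:1605.07145, 2016.
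\bibitem[Bloom(1970)]{bloom} B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Communications of the ACM}, 13, 1970.
\bibitem[Clarkson et~al.(2023)]{clarkson} K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.
\bibitem[Cormode and Muthukrishnan(2005)]{cormode} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms}, 55, 2005.
\bibitem[Cowsik et~al.(2024)]{cowsik} A. Cowsik, K. Dolev, and A. Infanger. The Persian rug: solving toy models of superposition using large-scale symmetries. arXiv:2410.12101, 2024.
\bibitem[Delsarte et~al.(1977)]{delsarte} P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. \emph{Geometriae Dedicata}, 6, 1977.
\bibitem[Dembo and Zeitouni(1998)]{dembo} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 1998.
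\bibitem[Fletcher et~al.(2008)]{fletcher} A. K. Fletcher, S. Rangan, and V. K. Goyal. Necessary and sufficient conditions on sparsity pattern recovery. arXiv:0804.1839, 2008.
\bibitem[Garg et~al.(2026)]{garg} N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
\bibitem[Genovese et~al.(2012)]{genovese} C. R. Genovese, J. Jin, L. Wasserman, and Z. Yao. A comparison of the lasso and marginal regression. \emph{JMLR}, 13, 2012.
\bibitem[Ivanitskiy et~al.(2026)]{ivanitskiy} M. I. Ivanitskiy, J. Jasper, E. J. King, and D. G. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.
\bibitem[Li et~al.(2026)]{li} X. Li, L. Lin, D. Shi, J. Jiang, J. Gao, and A. Han. The ball and the box: two geometries of computation in superposition. arXiv:2610.11744, 2026.
\bibitem[Nadal and Toulouse(1990)]{nadal} J.-P. Nadal and G. Toulouse. Information storage in sparsely coded memory nets. \emph{Network}, 1, 1990.
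\bibitem[Nguyen et~al.(2018)]{nguyen} T. V. Nguyen, R. K. W. Wong, and C. Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.
\bibitem[Rangamani et~al.(2017)]{rangamani} A. Rangamani, A. Mukherjee, A. Basu, T. Ganapathy, A. Arora, S. Chin, and T. D. Tran. Sparse coding and autoencoders. arXiv:1708.03735, 2017.
\bibitem[Thomas et~al.(2020)]{thomas} A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. arXiv:2010.07426, 2020.
\bibitem[Vompa(2026)]{vompa} E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
\bibitem[Welch(1974)]{welch} L. R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20, 1974.
\end{thebibliography}

\newpage
\appendix
\begin{center}
\textbf{\large Appendix: Sharp Optimality Conditions for Auto-Encoder Signal Recovery}
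\end{center}

\section{Proofs}

Let
\[
\gamma(z)=\frac{e^z-1-z}{z^2}=\int_0^1(1-s)e^{sz}\,ds .
\]
This function and all its derivatives are positive on $\R$, and $\gamma(0)=1/2$. We have
\[
F_{\lambda,\mu}(y)=y^2g_{\lambda,\mu}(y)\ge0,\qquad g_{\lambda,\mu}(y)=\lambda\gamma(\lambda y)+\mu\gamma(-\mu y).
\]
Since $\lambda\gamma(\lambda y)=\int_0^\lambda(1-s/\lambda)e^{sy}ds$, the function $g$ increases with $\lambda$, and likewise with $\mu$.

We use the Welch bound in the following form. If a square matrix $M$ has rank at most $n$, then
\begin{equation}\label{eq:welch}
(\tr M)^2\le n\|M\|_F^2 .
\end{equation}
This holds because $|\tr M|$ is at most the sum of the singular values, of which at most $n$ are non-zero.

Lemmas \ref{lem:num} and \ref{lem:pair} are deterministic inequalities. Lemma \ref{lem:unit} turns the tail bounds for one unit into a bound on a sum of values of $F$. The converse then sums these bounds over the units.

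\subsection{An inequality for pairs of units}

\begin{lemma}\label{lem:num}
For $q\ge1$ and $z>0$,
\[
\gamma(z)+q\gamma(-qz)\ \ge\ \frac{c_*q}{q+\theta_*}+\frac{qz}{4(1+q)^2}.
\]
\end{lemma}

\begin{proof}
\emph{Case $qz\le3$.} Take the quadratic Hermite interpolants of $\gamma(z)$ at the nodes $0,1,1$, and of $\gamma(-t)$ at the nodes $\frac12,\frac12,3$. As $\gamma'''>0$, they are lower bounds for $z\ge0$ and $t\le3$ respectively. Rounding their coefficients down gives
\[
\gamma(z)\ge0.5+0.1548z+0.0634z^2,\qquad
\gamma(-t)\ge0.4965-0.1512t+0.0205t^2\quad(0\le t\le3).
\]
Also $q/(1+q)^2\le1/4$. So the difference of the two sides is at least $p_0-p_1z+p_2z^2$, where
\[
p_0=0.5+0.4965q-\frac{1.5442q}{q+0.5735},\quad p_1=0.1512q^2-0.0923,\quad p_2=0.0634+0.0205q^3.
\]
Expanding in $u=q-1\ge0$, and again rounding coefficients down,
\[
(q+0.5735)(4p_0p_2-p_1^2)\ge0.002+0.024u+0.022u^2-0.072u^3+0.013u^4+0.017u^5 .
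\]
By AM--GM, $0.024u+0.017u^5\ge0.040u^3$ and $0.022u^2+0.013u^4\ge0.033u^3$. Hence $p_1^2<4p_0p_2$, and the quadratic is positive.

\emph{Case $qz\ge3$.} Put $v=1/q\le\min\{1,z/3\}$. The left side of the lemma is at least $(e^z-1-v)/z^2$. After multiplication by $z^2(1+\theta_*v)/v$, it suffices to prove
\[
\frac{e^z-1-c_*z^2}{v}+\theta_*(e^z-1)\ \ge\ (1+\theta_*v)\Big(1+\frac{z^3}{4(1+v)^2}\Big).
\]
The first numerator is non-negative, and $1/v\ge3/z$. So it suffices to prove $\Psi(z)\ge X$, where
\[
\Psi(z)=\Big(\frac3z+\theta_*\Big)(e^z-1)-3c_*z-1-\frac{z^3}4,\qquad
X=v\Big(\theta_*-\frac{z^3}{4}\cdot\frac{2-\theta_*+v}{(1+v)^2}\Big).
\]
The power series gives $\Psi''(z)\ge1.57-0.18z+0.58z^2>0$. To within $0.001$,
\[
\Psi(1.2)=0.140,\qquad\Psi(1.3)=0.120,\qquad\Psi(1.4)=0.128 .
\]
By convexity, $\Psi>0.13$ on $(0,1.2]$ and $\Psi>0.09$ on $[1.2,\infty)$.

The last fraction in $X$ decreases with $v$. If $z\le1.5$, then $v\le1/2$, so $X\le\frac z3(0.574-0.214z^3)_+$. This is always below $0.13$, and it is below $0.09$ when $z\ge1.2$. If $z\ge1.5$, then $X\le(0.574-0.151z^3)_+<0.09$.
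\end{proof}

\begin{lemma}\label{lem:pair}
Let $0<\theta\le\theta_*$ and $c=(1+\sqrt\theta)^2/2$. Call $(\lambda,\mu)\in(0,\infty)^2$ \emph{normalized} if $1/\lambda+\theta/\mu=1$. There is a bounded function $\kappa\ge0$ of normalized parameters with the following property. Let $(\lambda_1,\mu_1)$ and $(\lambda_2,\mu_2)$ be normalized, with values $\kappa_1$ and $\kappa_2$. Then for all $\rho\in\R$ and $s>0$,
\begin{equation}\label{eq:pair}
F_{\lambda_1,\mu_1}(\rho s)+F_{\lambda_2,\mu_2}(\rho/s)\ \ge\ 2c\rho^2+2\kappa_1\kappa_2\rho^3 .
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\sqrt\theta$, $B_0=(1-\theta)/3$ and $D=cB_0$. For normalized $(\lambda,\mu)$ put
\[
q=\frac\mu\lambda,\qquad A=\frac{\lambda+\mu}2,\qquad B=\frac{\lambda-\mu}3,\qquad J=\frac23(c-\mu)_+,\qquad d=\frac{2(r-q)}{1-\theta}.
\]
Then $\lambda=1+\theta/q$ and $\mu=q+\theta$. Writing $\bar B=B/B_0$ and $\bar J=J/B_0$, we find
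\begin{equation}\label{eq:id}
A-c=\frac{(q-r)^2}{2q}\ge0,\qquad \bar B=1+d\,\frac{r+q}{2q},\qquad \bar J=(1+d)_+ .
\end{equation}
Define
\[
\kappa^2=\begin{cases}
D\max\{(1+\bar J^2)/2,\ 3\bar J^2/4\}&\text{if }q\le1\quad\text{(type I)},\\
Dc/(3A)&\text{if }q>1\quad\text{(type II)}.
\end{cases}
\]
Since $2r/(1-\theta)<3.6$, we have $d<3.6$, so $\kappa$ is bounded.

\medskip\noindent\textbf{Positive $\rho$.} By AM--GM it suffices to show that
\begin{equation}\label{eq:pos}
g_{\lambda,\mu}(y)\ge c+\kappa^2y\qquad(y>0).
\end{equation}

\emph{Type I.} All Taylor coefficients of $g$ are non-negative, and $\lambda^3+\mu^3\ge2A^3$. Hence $g(y)\ge A+ABy+A^3y^2/12$. From \eqref{eq:id} and $c\ge2r$,
\[
9(B-B_0)^2=4(A-c)(A-c+2r)\le4A(A-c).
\]
Therefore
\[
\frac{g(y)-c}{y}\ge AB+2\sqrt{\frac{(A-c)A^3}{12}}\ge A\Big(B+\frac{\sqrt3}2|B-B_0|\Big)\ge DK,
\]
where $K=\bar B+0.86\,|\bar B-1|$.

If $r\le q\le1$, then $0\le\bar J\le\bar B\le1$. So $K\ge(1+\bar B)/2\ge(1+\bar J^2)/2\ge3\bar J^2/4$.

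If $q<r$, then $0<d\le3.6(r-q)/r$, which gives $(r-q)/q\ge d/(3.6-d)\ge d^2/3.24$. Thus $\bar B-1\ge d+d^3/6.48$, and
\[
K\ge1+1.86d+0.28d^3 .
\]
By AM--GM, $0.86d+0.28d^3\ge d^2/2$, so $K\ge(1+\bar J^2)/2$. Also by AM--GM, $0.36d+0.2d^3\ge0.53d^2$ and $0.25+0.08d^3\ge0.22d^2$. So $K\ge\frac34(1+d)^2=3\bar J^2/4$.

\emph{Type II.} Put $v=1/q$, so that $\lambda=1+\theta v$ and $A=\lambda(1+v)/(2v)$. Lemma \ref{lem:num} with $z=\lambda y$ gives
\[
g(y)\ge\frac{\lambda c_*}{1+\theta_*v}+\frac{\lambda^2v}{4(1+v)^2}\,y .
\]
The first term is at least $c$, because $(1+r)^2/(1+r^2v)$ increases with $r\in[0,1]$. The coefficient of $y$ is at least $\kappa^2$ exactly when
\[
\lambda^3\ge\tfrac29(1+r)^5(1-r)(1+v).
\]
Replace $\lambda^3$ by its lower bound $1+3r^2v$. The resulting inequality is linear in $v$, so we check the endpoints. At $v=0$, use $(1+r)^5(1-r)\le(5/3)^5/3<9/2$. At $v=1$, multiply the inequalities $(1+r)^2\le\frac43(1+3r^2)$ and $(1+r)^3(1-r)\le\frac{27}{16}$. This proves \eqref{eq:pos}.

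\medskip\noindent\textbf{Negative $\rho$.} For $u\ge0$ put $\xi(u)=2\gamma(-3u)$. Then $u\xi(u)$ is increasing, because $e^{-t}-1+t$ is convex and vanishes at $0$. Moreover,
\begin{equation}\label{eq:xi}
\xi(u)\ge(1+u/2)^{-2}\ge1-u .
\end{equation}
Indeed, with $t=3u$, the first inequality is equivalent to $e^t(36-24t+7t^2-t^3)\le(6+t)^2$. The left side equals $\sum_{l\ge0}(4-l)(l-3)^2t^l/l!$. Its first three terms sum to $(6+t)^2$, and the others are non-positive.

Next, for $y>0$,
\begin{equation}\label{eq:neg}
g(-y)\ge c\,\xi(Jy)\quad\text{for type I},\qquad g(-y)\ge A\quad\text{for type II}.
\end{equation}
To see this, note that convexity of $\gamma$ gives $g_{\lambda,\mu}(-y)\ge(\lambda+\mu)\gamma((\mu-\lambda)y)$ for all $\lambda,\mu>0$. This settles type II. For type I we first decrease $\lambda$, to $\mu$ if $\mu\ge c$ and to $2c-\mu$ otherwise, and then apply the same inequality.

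We claim that for $s>0$, $f,f_1,f_2\ge0$ and $a\ge1$,
\begin{align}
s^2\xi(f_1s)+s^{-2}\xi(f_2/s)+f_1+f_2&\ge2,\label{eq:11}\\
s^2\xi(fs)+f/a+a^2s^{-2}&\ge2.\label{eq:12}
\end{align}
In \eqref{eq:11} we may assume $s\ge1$ by symmetry. Put $X=1/s+f_1/2$. By \eqref{eq:xi},
\[
s^2\xi(f_1s)+f_1\ge X^{-2}+2X-2/s\ge3-2/s,\qquad s^{-2}\xi(f_2/s)+f_2\ge s^{-2}.
\]
The sum is at least $2+(1-1/s)^2$.

For \eqref{eq:12}, put $u=fs$ and $\sigma=s/a$. The left side becomes
\[
a^2\sigma^2\xi(u)+\frac{u}{a^2\sigma}+\frac1{\sigma^2}.
\]
Minimize over $a\ge1$ with $u$ and $\sigma$ fixed. If the minimum is at $a=1$, use \eqref{eq:11} with $f_2=0$. Otherwise the first two terms are equal at the minimum, and we have two cases.
\begin{itemize}
\item If $u\le2(\sqrt2-1)$, then $\xi(u)\ge1/2$ by \eqref{eq:xi}. The minimum is at least $\sigma^2+\sigma^{-2}\ge2$.
\item If $u\ge2(\sqrt2-1)$, then $u\xi(u)\ge\sqrt2-1$ by monotonicity. By AM--GM on five terms, the minimum is
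\[
2\sqrt{u\xi(u)\sigma}+\sigma^{-2}\ge5\big((\sqrt2-1)^2/16\big)^{1/5}>2 .
\]
\end{itemize}

Now let $\rho=-t<0$, and apply \eqref{eq:neg} to the left side of \eqref{eq:pair}.
\begin{itemize}
\item If both parameters have type I, then \eqref{eq:11} with $f_l=J_lt$ gives the lower bound $2ct^2-D(\bar J_1+\bar J_2)t^3$. By Cauchy--Schwarz, $D(\bar J_1+\bar J_2)\le D\sqrt{(1+\bar J_1^2)(1+\bar J_2^2)}\le2\kappa_1\kappa_2$.
\item If the types differ, say the first has type I. Then \eqref{eq:12} with $f=J_1t$ and $a^2=A_2/c$ gives the lower bound $2ct^2-D\bar J_1t^3/a$. Here $D\bar J_1/a=2\sqrt{(3D\bar J_1^2/4)\cdot D/(3a^2)}\le2\kappa_1\kappa_2$.
\item If both have type II, the left side is at least $ct^2(s^2+s^{-2})\ge2ct^2$.
\end{itemize}
In each case \eqref{eq:pair} follows.
\end{proof}

\subsection{A necessary condition for one unit}

From now on $\Delta=2\delta$. For $\eta\in(0,1/4)$, put $\Delta_\eta=(\Delta+3\eta)/(1-2\eta)$.

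\begin{lemma}\label{lem:unit}
Fix $\theta\in(0,1]$ and $\eta\in(0,1/4)$, and let $\alpha\to\infty$ with $p\alpha^2\to0$. There are constants $R,Y\ge1$, depending only on $H,\delta,\theta,\eta$, with the following property. Suppose that a finite sum $Z=\sum_jy_jh_j$ and a number $\tau$ satisfy
\begin{equation}\label{eq:tails}
\Pr(Z\ge\tau)\le e^{-(1-o(1))\alpha},\qquad
\Pr\big(Z\le\tau-(\Delta+\eta)\alpha\big)\le e^{-(\theta-o(1))\alpha}.
\end{equation}
Then for large $m$, uniformly in the $y_j$ and $\tau$:
\begin{itemize}
\item[(a)] $p\,\#\{j:|y_j|>Y\alpha\}\le4e^{-\theta\alpha/2}$, and $p\sum_{|y_j|>R}\min\{|y_j|,Y\alpha\}^3\le\eta^4\alpha$.
\item[(b)] There are $\lambda,\mu\in(0,1/\eta]$ such that
\begin{equation}\label{eq:row}
\Delta_\eta\ \ge\ \frac1\lambda+\frac\theta\mu+\frac p\alpha\sum_{|y_j|\le R}\E F_{\lambda,\mu}(y_jH).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tails}, $Z$ lies in an interval of length $\ell=(\Delta+1)\alpha$, except with probability at most $\epsilon=e^{-(\theta-o(1))\alpha}$. Conditioning on the remaining terms shows that each partial sum $Z_S=\sum_{j\in S}y_jh_j$ has the same property, for some interval.

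Let $t>0$, and let $S$ be a set of indices with $y_j\ge t$ and $\nu:=p|S|\le\theta\alpha/5$. Then $\Pr(Z_S=0)\ge e^{-2\nu}>\epsilon$. So the interval contains $0$, and $\Pr(Z_S>\ell)\le\epsilon$.

Let $h_0>0$ be a median of $H$, and put $N=\lfloor\ell/(h_0t)\rfloor+1$. We have $Z_S>\ell$ whenever at least $N$ indices in $S$ have $h_j\ge h_0$. Hence, if $|S|\ge N$,
\[
\epsilon\ge\binom{|S|}{N}\Big(\frac p2\Big)^N\Big(1-\frac p2\Big)^{|S|}\ge\Big(\frac{\nu}{2N}\Big)^Ne^{-\nu}.
\]
If $|S|<N$, then $\nu\le p(N-1)$. In both cases,
\begin{equation}\label{eq:count}
\nu\le p(N-1)+2Ne^{-\theta\alpha/(2N)} .
\end{equation}
If $t$ exceeds a large constant $R_0$, the right side is at most $3N<\theta\alpha/6$. Since $\nu$ changes in steps of $p$, the restriction $\nu\le\theta\alpha/5$ then holds automatically. The same argument applies to the indices with $y_j\le-t$.

Put $Y=2(\Delta+1)/h_0$. At $t=Y\alpha$ we have $N=1$, and \eqref{eq:count} gives the first claim. For $R_0\le t\le Y\alpha$ it gives
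\[
p\,\#\{j:|y_j|\ge t\}\le\frac{Y\alpha}{t}\big(p+8e^{-\theta t/(4Y)}\big).
\]
Multiply by $(2t)^3$ and sum over $t=R,2R,4R,\ldots\le Y\alpha$. The terms containing $p$ contribute $O(p\alpha^3)=o(\alpha)$. The others contribute at most $\eta^4\alpha/2$ if $R$ is a large enough constant. This proves the second claim.

(b) Let $V$ be the centered sum of the terms with $|y_j|\le R$. The sum of the other terms is independent of $V$, and is at least its median, and at most its median, each with probability at least $1/2$. So $V$ satisfies \eqref{eq:tails} with some $\tau'$ in place of $\tau$.

Let $\Lambda(t)=\ln\E e^{tV}$ and $I(t)=t\Lambda'(t)-\Lambda(t)=\int_0^ts\Lambda''(s)\,ds$. For $|t|\le1/\eta$, each summand is non-zero with probability $O(p)$ under the law tilted by $e^{tV}$. Computing the tilted variances, we get, uniformly in this range,
\begin{equation}\label{eq:var}
\Lambda''(t)=(1+o(1))\,p\sum_{|y_j|\le R}y_j^2\,\E[H^2e^{ty_jH}].
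\end{equation}
In particular, $\Lambda''$ varies by at most a constant factor on this range. Hence $t^2\Lambda''(t)=O(I(t))$.

Let $\lambda$ be the largest $t\in(0,1/\eta]$ with $I(t)\le(1-\eta)\alpha$. By Chebyshev's inequality, for some constant $L$, the event
\[
\lambda|V-\Lambda'(\lambda)|\le L\sqrt\alpha
\]
has probability at least $1/2$ under the tilt $e^{\lambda V}$. Its original probability is therefore at least $\frac12e^{-I(\lambda)-L\sqrt\alpha}$, which exceeds $\Pr(V\ge\tau')$. So the event contains an outcome with $V<\tau'$, and
\[
\lambda\tau'\ge\Lambda(\lambda)+I(\lambda)-L\sqrt\alpha .
\]
Either $I(\lambda)=(1-\eta)\alpha$ or $\lambda=1/\eta$. In both cases, for large $m$,
\[
\tau'\ge\frac{\Lambda(\lambda)+(1-2\eta)\alpha}{\lambda}-\eta\alpha .
\]
The same argument for $-V$, at level $\theta\alpha$, gives $\mu\in(0,1/\eta]$ with
\[
(\Delta+\eta)\alpha-\tau'\ge\frac{\Lambda(-\mu)+(1-2\eta)\theta\alpha}{\mu}-\eta\alpha .
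\]
Integrating \eqref{eq:var} twice shows that
\[
\frac{\Lambda(\lambda)}\lambda+\frac{\Lambda(-\mu)}\mu=(1+o(1))\,p\sum_{|y_j|\le R}\E F_{\lambda,\mu}(y_jH).
\]
Adding the two inequalities now gives \eqref{eq:row}.
\end{proof}

\subsection{Proof of Theorems \ref{th:bin} and \ref{th:cont}}

We prove \eqref{eq:main} for binary and continuous signals together. This suffices, for the following reasons. Letting $\lambda\to0$ with $\mu=\sqrt\theta\lambda$ in \eqref{eq:F} gives $C_H(\theta)\le2(1+\sqrt\theta)^2\E[H^2]$. For $H=1$, taking $\lambda=z_*$ and $\mu\to\infty$ gives $C_H(\theta)\le4c_*$. So for binary signals, where $4\delta^2=1$, the two bounds in \eqref{eq:main} agree.

\medskip\noindent\textbf{Upper bound.} Suppose that the rows have unit length, and let $z_i\in\R$. Take $b_i=-z_i$ for ReLU and $b_i=-z_i-1/2$ for Sigmoid. By \eqref{eq:Z},
\begin{equation}\label{eq:window}
\text{unit $i$ is correct if $|Z_i-z_i|<\delta$, and also if $h_i=0$ and $Z_i<z_i+\delta$.}
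\end{equation}
Fix $\lambda,\mu,\eta>0$. Put $u=1/\lambda+\theta/\mu$, $\Phi=\E F_{\lambda,\mu}(H)$, and
\[
w=\lceil(1+\eta)u\alpha/\delta\rceil,\qquad Q=\lceil\Phi k/\delta\rceil,\qquad n=wQ .
\]
Split the coordinates into $w$ blocks of size $Q$. In each row and each block, independently, put $1/\sqrt w$ at a uniformly random position and $0$ elsewhere.

Given row $i$, the variables $wa_{ij}$, $j\ne i$, are independent and $\mathrm{Binomial}(w,1/Q)$. We have $p\to0$, $w/Q\to0$ and $kw/Q=O(\alpha)$. So for fixed $t$, averaging over both $\W$ and $\h$,
\begin{align*}
\ln\E e^{twZ_i}&=(m-1)\ln\Big(1-p+p\,\E\Big(1+\frac{e^{tH}-1}{Q}\Big)^w\Big)\\
&=\frac{kw}{Q}\E[e^{tH}-1]+o(\alpha).
\end{align*}
Define
\[
s_+=\frac1\lambda\Big(\frac{kw}Q\E[e^{\lambda H}-1]+(1+\eta)\alpha\Big),\qquad
s_-=-\frac1\mu\Big(\frac{kw}Q\E[e^{-\mu H}-1]+(1+\eta)\theta\alpha\Big).
\]
Chernoff's inequality gives
\[
\Pr(wZ_i\ge s_+)\le e^{-(1+\eta-o(1))\alpha},\qquad \Pr(wZ_i\le s_-)\le e^{-(1+\eta-o(1))\theta\alpha}.
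\]
Also $s_+-s_-=kw\Phi/Q+(1+\eta)u\alpha\le2\delta w$. Apply \eqref{eq:window} with $z_i=s_+/w-\delta$. The means of $\mathcal E_0$ and $\mathcal E_1$ over $\W$ are then $o(e^{-\alpha})$ and $o(e^{-\beta})$. By Markov's inequality, some $\W$ meets both rates.

Its dimension is $n=(1+\eta+o(1))u\Phi k\alpha/\delta^2$. Taking the infimum over $\lambda,\mu,\eta$ proves the upper bound.

\medskip\noindent\textbf{Lower bound.} Let $(\W,\bb)$ meet both error rates, and fix $\eta\in(0,1/4)$.

\emph{Step 1: good units.} Let $G$ be the set of units whose two conditional error probabilities are at most $e^{-\alpha}/\eta$ and $e^{-\beta}/\eta$. By Markov's inequality, $|G|\ge(1-2\eta)m$.

Put $\tau_i=-b_i$ for Sigmoid and $\tau_i=\delta-b_i$ for ReLU. An inactive unit is wrong if $Z_i\ge\tau_i$. A unit with $h_i\ge\Delta$ is wrong if $a_{ii}h_i+Z_i\le\tau_i$. As $Z_i$ is independent of $h_i$, each $i\in G$ satisfies
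\[
\Pr(Z_i\ge\tau_i)\le\frac{e^{-\alpha}}\eta,\qquad
\Pr\big(Z_i\le\tau_i-(\Delta+\eta)(a_{ii})_+\big)\le\frac{e^{-\beta}}{\eta\Pr(\Delta\le H\le\Delta+\eta)} .
\]
Both bounds tend to $0$, which forces $a_{ii}>0$. So \eqref{eq:tails} holds, uniformly over $i\in G$, for the coefficients
\[
y_{ij}=\alpha a_{ij}/a_{ii}\qquad(j\ne i).
\]
This step does not use that the weights are tied.

\emph{Step 2: summing over pairs.} Condition \eqref{eq:tails} remains true when $\theta$ is decreased. We may therefore replace $\theta$ by $\min\{\theta,\theta_*\}$. Then $C(\theta)=4c$, with $c$ as in Lemma \ref{lem:pair}.

For $i\in G$, let $\lambda_i,\mu_i$ be given by Lemma \ref{lem:unit}, and put $u_i=1/\lambda_i+\theta/\mu_i\ge\eta$. The parameters $(u_i\lambda_i,u_i\mu_i)$ are normalized. Let $F_i$ and $\kappa_i$ be the corresponding function and value of $\kappa$. Since $F_{\lambda_i,\mu_i}(y)=u_iF_i(y/u_i)$, dividing \eqref{eq:row} by $u_i$ gives
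\begin{equation}\label{eq:row2}
\frac{\Delta_\eta}{u_i}\ge1+\frac p\alpha\sum_{j\ne i:\ |y_{ij}|\le R}\E F_i\Big(\frac{y_{ij}H}{u_i}\Big).
\end{equation}
Define
\[
M_{ij}=\frac{a_{ij}}{\sqrt{a_{ii}u_i\,a_{jj}u_j}}\quad(i,j\in G),\qquad T=\tr M=\sum_{i\in G}\frac1{u_i}.
\]
The matrix $M$ is positive semidefinite and has rank at most $n$. With $s=\sqrt{a_{jj}u_j/(a_{ii}u_i)}$, we have
\[
y_{ij}/u_i=\alpha M_{ij}\,s,\qquad y_{ji}/u_j=\alpha M_{ij}/s .
\]
Let $\mathcal P$ be the set of ordered pairs of distinct $i,j\in G$ with $|y_{ij}|,|y_{ji}|\le R$. Sum \eqref{eq:row2} over $i\in G$, and keep only the terms in $\mathcal P$, which is allowed since $F_i\ge0$. Apply Lemma \ref{lem:pair} with $\rho=\alpha M_{ij}H$ to the terms $(i,j)$ and $(j,i)$ together. The result is
\begin{equation}\label{eq:sum}
\Delta_\eta T\ge|G|+\frac p\alpha\sum_{(i,j)\in\mathcal P}\Big(c\,\E[H^2](\alpha M_{ij})^2+\E[H^3]\,\kappa_i\kappa_j(\alpha M_{ij})^3\Big).
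\end{equation}

\emph{Step 3: completing the sum.} We extend the sum in \eqref{eq:sum} to all of $G\times G$. By Cauchy--Schwarz, $|M_{ij}|\le1/\eta$. So the diagonal terms change the right side by $O(\eta^{-3}p\alpha^2m)=o(m)$. For $i\ne j$,
\[
\alpha|M_{ij}|\le\eta^{-1}\min\big\{\alpha,\ \max\{|y_{ij}|,|y_{ji}|\}\big\}.
\]
For a pair outside $\mathcal P$, this minimum is at least $1$, so its square is at most its cube. By Lemma \ref{lem:unit}(a) and the boundedness of $\kappa$, these pairs change the right side by $O(\eta^{-3}\eta^4m)=O(\eta m)$. The implied constant does not depend on $\eta$.

\emph{Step 4: positivity.} The matrix $(M_{ij}^3)$ is positive semidefinite, since it is the Gram matrix of third tensor powers. Hence $\sum_{i,j\in G}\kappa_i\kappa_jM_{ij}^3\ge0$. By \eqref{eq:welch}, $\sum_{i,j\in G}M_{ij}^2\ge T^2/n$. For small $\eta$ and large $m$, we conclude that
\[
\Delta_\eta T\ \ge\ (1-O(\eta))m+c\,\E[H^2]\,p\alpha\,\frac{T^2}{n}\ \ge\ 2T\sqrt{(1-O(\eta))\,c\,\E[H^2]\,\frac{k\alpha}{n}} .
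\]
Thus $n\ge(1-O(\eta))\,4c\,\E[H^2]\,k\alpha/\Delta_\eta^2$. Letting $\eta\to0$ proves the lower bound. \qed

\subsection{Proof of Corollary \ref{cor}}

For the first claim, apply Theorem \ref{th:bin} with $\alpha=(1+\varepsilon/2)\ln m$ and $\beta=(1+\varepsilon/2)\ln k$, and pad $\W$ with zero columns. The expected number of wrong units is
\[
(m-k)\mathcal E_0+k\mathcal E_1\le m^{-\varepsilon/2}+k^{-\varepsilon/2}.
\]
For the second claim, take $\alpha=(1-\varepsilon/2)\ln m$ and $\beta=(1-\varepsilon/2)\ln k$. Then $n<n^*$ for large $m$, so $\mathcal E_0>e^{-\alpha}$ or $\mathcal E_1>e^{-\beta}$. In either case the expected number of wrong units is at least $(1-p)k^{\varepsilon/2}$. \qed

\subsection{Proof of Proposition \ref{prop}}

Take $G$ and $y_{ij}$ as in Step 1. Here $\max_{j\ne i}|y_{ij}|=o(1)$. Hence $F_{\lambda,\mu}(y_{ij}H)=(1+o(1))(\lambda+\mu)y_{ij}^2H^2/2$, uniformly for $\lambda,\mu\le1/\eta$. Apply AM--GM to \eqref{eq:row}, and use $(1/\lambda+\theta/\mu)(\lambda+\mu)\ge(1+\sqrt\theta)^2$. For each $i\in G$, this gives
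\[
\Delta_\eta^2\ge(2-o(1))(1+\sqrt\theta)^2\,\E[H^2]\,p\alpha\sum_{j\ne i}a_{ij}^2 .
\]
By \eqref{eq:welch}, the last sum is at least $|G|/n-1$ for some $i\in G$. Since $p\alpha\to0$, letting $\eta\to0$ proves the first claim.

For the second claim, $\mathrm{Var}(Z_i)\le(1+o(1))\E[H^2]k/n$, and each summand of $Z_i$ is $o(1/\alpha)$. Bernstein's inequality gives
\begin{align*}
\Pr\Big(Z_i-\E Z_i\ge\frac{2\delta}{1+\sqrt\theta}\Big)&\le e^{-(1+\varepsilon-o(1))\alpha},\\
\Pr\Big(Z_i-\E Z_i\le-\frac{2\delta\sqrt\theta}{1+\sqrt\theta}\Big)&\le e^{-(1+\varepsilon-o(1))\theta\alpha}.
\end{align*}
Now apply \eqref{eq:window} with $z_i=\E Z_i+\delta(1-\sqrt\theta)/(1+\sqrt\theta)$. \qed

\subsection{Proof of Theorem \ref{th:prob}}

Write $C_1=C_H(1)$, which is positive by \eqref{eq:main}. We first show that, under Assumption \ref{as:scale} with $\theta=1$, any tied or untied encoder that meets both error rates has
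\begin{equation}\label{eq:untied}
n\ge(1-o(1))\,C_1k\alpha/\Delta^2 .
\end{equation}
Let $(a_{ij})=\mathbf U\W^T$, and take $G$ and $y_{ij}$ as in Step 1. For all $\lambda,\mu>0$ and $y\in\R$,
\[
4(1/\lambda+1/\mu)\,\E F_{\lambda,\mu}(yH)\ge C_1y^2 .
\]
For $y>0$, this is \eqref{eq:F} with parameters $(\lambda y,\mu y)$. For $y<0$, use the parameters $(\mu|y|,\lambda|y|)$. AM--GM applied to \eqref{eq:row} therefore gives
\[
\Delta_\eta^2\ge C_1\frac p\alpha\sum_{j\ne i:\ |y_{ij}|\le R}y_{ij}^2\qquad(i\in G).
\]
The matrix $N_{ij}=a_{ij}/a_{ii}$, for $i,j\in G$, has unit diagonal and rank at most $n$. By the last display and Lemma \ref{lem:unit}(a),
\[
\sum_{j\ne i:\ |N_{ij}|\le Y}N_{ij}^2\le\Gamma:=\frac{\Delta_\eta^2/C_1+\eta}{p\alpha},\qquad
\#\{j:|N_{ij}|>Y\}\le\frac{4e^{-\alpha/2}}{p}.
\]
Select each element of $G$ independently with probability $\pi=p\alpha^2$. Let $S$ consist of the selected $i$ for which no selected $j$ has $|N_{ij}|>Y$. Then $\E|S|\ge\pi|G|(1-4\alpha^2e^{-\alpha/2})$. Apply \eqref{eq:welch} to the principal submatrix on $S$, and take expectations:
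\[
(1-o(1))\pi^2|G|^2\le\E|S|^2\le n\,\E\sum_{i,j\in S}N_{ij}^2\le n|G|(\pi+\pi^2\Gamma).
\]
Since $1/\pi=o(\Gamma)$, we get $n\ge(1-o(1))|G|/\Gamma$. Letting $\eta\to0$ proves \eqref{eq:untied}.

Now put $\alpha_0=\Delta^2n/(C_1k)$ and fix $\varepsilon\in(0,1)$. By hypothesis, $\ln m=o(\alpha_0)$, and Assumption \ref{as:scale} holds with $\alpha=\beta=(1\pm\varepsilon)\alpha_0$.

With the minus sign, the upper bound in \eqref{eq:main} supplies tied weights in dimension $n$. By the union bound, their failure probability is at most $me^{-(1-\varepsilon)\alpha_0}$.

Conversely, suppose that along a subsequence some encoders fail with probability at most $e^{-(1+2\varepsilon)\alpha_0}$. Since $\min\{p,1-p\}\ge1/m$, both error rates are then at most $me^{-(1+2\varepsilon)\alpha_0}\le e^{-(1+\varepsilon)\alpha_0}$. This contradicts \eqref{eq:untied}. As $\varepsilon$ is arbitrary, the theorem follows. \qed

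\end{document}
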